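# On the Scaling of Entropy Miscalibration in Loss-Optimal Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly error accumulation disappears as language models are scaled up. Past work found that the gap between generation entropy and log loss closes very slowly, and proposed an exponent based on a toy model that is assumed to derail on rare tokens. We ask what rate follows from loss minimization alone, treating a language model as a Boolean circuit with the smallest log loss at a given gate budget. We prove that for every text distribution and at least 99% of budgets, miscalibration after $k$ generated tokens is $O(k\sigma)$ times the number of bits of precision, up to a negligible term. Here $\sigma$ is a smoothed slope of the curve of per-token loss against log size, and the model's distance from the true distribution does not appear. In particular, if loss approaches any constant as $N^{-\beta}$ with $\beta<1$, then miscalibration is $O(N^{-\beta})$. Next, if models of size $M$ attain KL divergence $O(M^{1-\alpha})$, then size-penalized maximum likelihood on $m$ documents has miscalibration $O(m^{1/\alpha-1}+m^{-1/2})$, which recovers the proposed exponent for $\alpha\le2$. Both rates hide polynomial factors in document length, vocabulary size, and precision. Bounds based on KL divergence give only half of the exponents $\beta$ and $1-1/\alpha$. Finally, if one-way functions secure against circuits exist, neither exponent can be improved in the worst case.

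## 1 Introduction

A language model is entropy calibrated if the entropy of its generations equals its log loss on human text. Real models are not: their entropy climbs as they condition on their own mistakes (Braverman et al., 2020). Cao, Valiant, and Liang (2025) asked whether scale repairs this. They measured exponents in model size of about $-0.05$ for prose and $-0.3$ for code. To explain them, they analyzed a unigram model trained on $m$ samples from an $\alpha$ power law, assumed that it derails after emitting a token seen only once, and obtained the rate $m^{1/\alpha-1}$.

This leaves the question open for models defined by training. Log loss is measured only on human prefixes, so it is unclear what it forces a model to do on its own prefixes. The general bound available is proportional to the square root of the KL divergence from the true distribution. It gives half of the proposed exponent, and it gives nothing when part of the text is too hard to learn. We therefore ask: what scaling law for miscalibration follows from minimizing log loss?

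We first consider model size. We place no assumption on the text, and we take the model to be a loss-minimizing circuit with at most $N$ gates. For all but a small fraction of budgets $N$, we prove that error accumulates at most linearly with generation length, at a rate given by a smoothed *slope of the loss scaling law* (Theorem 4.1). The result covers entropy and every other small statistic that depends smoothly on the model's probabilities. Thus miscalibration can stay large only at scales where the loss is still falling. If the loss follows a power law with exponent $\beta<1$, miscalibration decays with at least that exponent, whatever the irreducible loss is.

Next, we consider dataset size. Suppose that size-$M$ models approximate the text to KL divergence $O(M^{1-\alpha})$, as lookup tables do for power law data. We prove that size-penalized maximum likelihood has miscalibration $O(m^{1/\alpha-1}+m^{-1/2})$ (Theorem 5.1). For $1<\alpha\le2$, the toy model's exponent is therefore a general upper bound, with no assumption about derailing.

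Could loss minimization do better? Assuming one-way functions, we construct distributions on which it cannot (Theorem 6.1). The upper and lower bounds agree up to factors polynomial in document length, vocabulary size, and precision, so they determine the worst-case exponents.

## 2 Preliminaries

The vocabulary $\mathcal V$ has size $V\ge2$. A *source* $p$ is any distribution over prompts and responses $(X,Y)\in\mathcal V^T\times\mathcal V^T$. For an autoregressive model $q$, the log loss, entropy, and entropy calibration error are

$$\mathcal L(q)=\mathbb E_{(X,Y)\sim p}[-\log q(Y\mid X)],\qquad H(q)=\mathbb E_{X\sim p}\,\mathbb E_{Y\sim q(\cdot\mid X)}[-\log q(Y\mid X)],$$

$$\mathrm{EntCE}(q)=H(q)-\mathcal L(q).$$

Divergences between conditional distributions are averaged over the prompt. The letter $C$ denotes an absolute constant that may change between lines.

To track how error grows with length, we also consider shorter generations. Let $k$ divide $T$. Draw a document from $p$, draw $s$ uniformly from $\{0,k,\dots,T-k\}$, and call $(X,Y_{\le s})$ the *context*. The next $k$ tokens form the *block* $y$. We write $\mathbb E_p$ when the block is the human continuation and $\mathbb E_q$ when it is sampled from $q$. Probabilities such as $q(y_{\le t})$ are conditional on the context. Taking $k=T$ gives ordinary generation from the prompt.

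What is known in general? Braverman et al. (2020, Corollary 4.2) show that a slightly smoothed model with KL divergence $\varepsilon$ per token has miscalibration of order at most $\sqrt{\varepsilon T}$ per token, up to logarithms. Empirical scaling laws have the form $\ell_\infty+AN^{-\beta}$ (Kaplan et al., 2020; Hoffmann et al., 2022). Combining the two gives $N^{-\beta/2}$ if $\ell_\infty$ is the true entropy of text, and no decay otherwise.

## 3 Intuition: Borrowing Future Entropy from Smaller Models

This section is informal and ignores factors of $T$. Suppose a function of the text has variance $s^2$, and its means under the model and the source differ by $g$. Tilting the model by this function lowers the loss by about $g^2/s^2$. An optimal model can therefore have a large gap only if the tilt is expensive to implement.

For entropy, the tilt is expensive. Each candidate token must be reweighted by its future entropy, which requires running the model many times. This multiplies the size by some factor $K$. If growing by that factor gains $\sigma$ in loss, we learn only that $g\lesssim\sqrt\sigma$.

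Cheap edits are much more tightly constrained. At a typical budget $N$, adding $M\ll N$ gates gains only about $\sigma M/N$. Such an edit cannot rerun the model, but it can run a smaller one. So let $r_j$ be the optimal model of size about $2^{-j}N/K$, and write the future entropy as a telescoping sum of differences between $r_j$ and $r_{j+1}$.

Models with similar loss turn out to generate similar text, so the $j$th difference has variance about $D_j$, the loss by which $r_j$ trails the large models. Its cost is proportional to $2^{-j}N$. Its gap is therefore at most about $\sqrt{2^{-j}\sigma D_j}$. Under a power law, $D_j\approx2^{j\beta}\sigma$, and for $\beta<1$ the sum over $j$ is $O(\sigma)$. The square root disappears because the expensive terms have low variance and the high-variance terms are cheap.

## 4 Theory: Scaling with Model Size

### 4.1 Definitions

Fix a precision $b$. A *model* is a Boolean circuit of fan-in two that reads a document and outputs $T$ next-token distributions. The $t$th depends only on $(X,Y_{<t})$, and all probabilities are positive multiples of $2^{-b}$. The size $|q|$ counts gates, including inputs and outputs, so it measures the compute in one forward pass. The *scaling law* of the source is

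$$\ell(N)=\min_{|q|\le N}\mathcal L(q)/T,$$

with $\ell(N)=\infty$ if no such model exists. A model attaining the minimum is *optimal at budget $N$*.

Let $K=(TVb)^{3c_0}$, where $c_0$ is a sufficiently large absolute constant. Define the loss drops and the *smoothed slope* by

$$D_j(N)=\min\big\{1,\ \ell(2^{-j}N/K)-\ell(KN)\big\},\qquad \sigma(N)=\sum_{j\ge0}\sqrt{2^{-j}D_0(N)\,D_j(N)}.$$

These depend only on differences of losses at sizes up to $KN$.

For two models and a block $y$, let

$$d_{q,r}(y)=\min\Big\{1,\ \max_{t\le k}\Big|\log\frac{q(y_{\le t})}{r(y_{\le t})}\Big|\Big\}.$$

A *statistic* is a circuit of size at most $(TVb)^{10}$ that reads the context, the block, and the $k$ probabilities $q(y_t\mid y_{<t})$. It outputs a number $f_q(y)\in[0,1]$, and must satisfy

$$|f_q(y)-f_r(y)|\le2d_{q,r}(y)+2^{1-b}\qquad\text{for all models } q,r.$$

Examples are $-\frac1b\log q(y_t\mid y_{<t})$ and $-\frac1{bk}\log q(y)$, computed to $b$ bits. Any small test of the text alone is also a statistic.

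### 4.2 Assumptions

The source is arbitrary. Our assumption concerns training: the model minimizes population log loss over all circuits within its budget. The forward pass of a finite-precision network is a circuit, but gradient descent within one architecture need not find the best circuit. The results thus describe what the training objective enforces. Also, $K$ is large, so they concern rates and do not give numerical guarantees for current models.

### 4.3 Main theorem

**Theorem 4.1.** *Let $p$ be any source, and let $N_0$ be an integer with $K\le N_0\le2^{b/8}$. For all but a $1/(100T)$ fraction of the integers $N\in[N_0,2N_0)$, every model $q$ that is optimal at budget $N$ satisfies*

$$\big|\mathbb E_qf_q-\mathbb E_pf_q\big|\le C\big(k\,\sigma(N)+N^{-2}\big)$$

*for every $k$ dividing $T$ and every statistic $f$. In particular, entropy and log loss differ by at most $Cb(k\sigma(N)+N^{-2})$ at each step of a $k$-token generation, and*

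$$|\mathrm{EntCE}(q)|\le CbT\big(T\sigma(N)+N^{-2}\big).$$

The condition $N_0\le2^{b/8}$ asks only for logarithmic precision. The next proposition evaluates $\sigma$ for two shapes of scaling law.

**Proposition 4.2.** *Let $N\ge K$.*

*(a) If $\ell(M)-\ell(2M)\le s$ for all $M\in[K,KN]$, then $\sigma(N)\le C(s\log K+K^2/N)$.*

*(b) Suppose $\ell_\infty\le\ell(M)\le\ell_\infty+AM^{-\beta}$ for all $M\in[K,KN]$, where $A\ge1$, $0<\beta<1$, and $\ell_\infty$ is any number. Then*

$$\sigma(N)\le\frac{CA}{1-\beta}\Big(\frac{K^2}{N}\Big)^{\beta}.$$

*How does this compare with the toy model?* There, total miscalibration is proportional to $T^2$ times the probability of emitting a singleton. Theorem 4.1 has the same form, with the slope of the scaling law in place of that probability. The bound for $k$ tokens becomes informative once $k\sigma(N)$ is small, even if the model's KL divergence on whole documents is enormous.

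## 5 Theory: Scaling with Dataset Size

Given $m$ independent documents from $p$, a *penalized maximum likelihood model* is any minimizer $\hat q$, over all models, of

$$\sum_{i=1}^m-\log q(Y^{(i)}\mid X^{(i)})+K|q|.$$

This is a minimum description length estimator (Barron and Cover, 1991). Its objective involves neither sampling nor calibration.

**Theorem 5.1.** *Let $\alpha>1$, $A\ge1$, and $K\le m\le2^{b/8}$. Suppose that for each $M\in[K,Km^{1/\alpha}]$, some model $r$ of size at most $M$ has $\mathrm{KL}(p\,\|\,r)\le AM^{1-\alpha}$. Fix a statistic $f$ with $k=T$. With probability at least $0.9$, every penalized maximum likelihood model satisfies*

$$\big|\mathbb E_{\hat q}f_{\hat q}-\mathbb E_pf_{\hat q}\big|\le AK^3\big(m^{1/\alpha-1}+m^{-1/2}\big).$$

*In particular, $|\mathrm{EntCE}(\hat q)|\le AK^4(m^{1/\alpha-1}+m^{-1/2})$ with probability at least $0.9$.*

For example, let $1<\alpha\le2$, and suppose the $i$th prompt has probability proportional to $i^{-\alpha}$ and one fixed response. A table of the most frequent responses, with uniform predictions elsewhere, satisfies the hypothesis with $A$ polynomial in $T,V,b$ for fixed $\alpha$. This is the setting of Hutter (2021), where $m^{1/\alpha-1}$ is the rate of the prediction error. Theorem 5.1 bounds miscalibration by that same rate, for every source that can be approximated this well.

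## 6 Theory: Matching Lower Bounds

The lower bounds use text that is easier to check than to write. A model tries to answer a hard question and fails. It then recognizes the failure and continues as the corpus does after a wrong answer, with high entropy.

**Theorem 6.1.** *Suppose there is a length-preserving function $F$ that has polynomial-size circuits, and that no polynomial-size circuits invert with non-negligible probability. Fix a sufficiently large integer $\kappa$, and set $V=2$, $b=n$, and $T=n^\kappa$. Let $N_0\ge K$, $m\ge K$, and $1/\mu\ge2$ be bounded by polynomials in $n$ of any degree. The following hold for all large $n$.*

*(a) There is a source such that some model of size at most $K$ has KL divergence at most $\mu n$, and yet, for at least a $1/(200n)$ fraction of the budgets in $[N_0,2N_0)$, every optimal model has $\mathrm{EntCE}\ge\mu T/4$.*

*(b) If $\mu m\ge K^2$, there is a source with the same KL guarantee such that, with probability at least $0.9$, every penalized maximum likelihood model has $\mathrm{EntCE}\ge\mu T/4$.*

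*(c) For fixed $\alpha\in(1,2]$, there is a source whose prompts follow an $\alpha$ power law, each with a fixed response, and a statistic $f$ of the text alone with $k=T$, such that every model with $|q|\le N_0$ has $\mathbb E_pf-\mathbb E_qf\ge c_\alpha(b|q|)^{1-\alpha}$. Here $c_\alpha>0$ depends only on $\alpha$.*

The budgets in (a) outnumber the exceptions allowed by Theorem 4.1. We obtain three consequences.

1. **The slope bound is nearly tight.** If $N_0\ge TK^2/\mu$, the source in (a) has $\sigma(N)\le C\mu n/T$. Theorem 4.1 then gives $|\mathrm{EntCE}|\le Cn^2\mu T$. This is within $O(T^{2/\kappa})$ of the lower bound, and $\kappa$ can be arbitrarily large.
2. **The size exponent is optimal.** With $\mu=(2KN_0)^{-\beta}$, the source in (a) satisfies Proposition 4.2(b) with $A=1$. Its miscalibration is at least $N^{-\beta}/\mathrm{poly}(T)$ on those budgets.
3. **The data exponent is optimal for $1<\alpha\le2$.** With $m\ge K^6$ and $\mu=(Km^{1/\alpha})^{1-\alpha}$, the source in (b) satisfies Theorem 5.1 with $A=n$. Its miscalibration is at least $m^{1/\alpha-1}/\mathrm{poly}(T)$.

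Since $N_0$ and $m$ can be arbitrarily large powers of $T$, the polynomial factors cannot hide a better exponent.

These are worst-case statements. The sources in (a) and (b) depend on the scale being tested. Part (c) uses one power law source across the whole range of sizes, but it concerns the correctness of generations rather than their entropy.

## 7 Additional Related Work

The closest work derives calibration or indistinguishability from loss minimization. Błasiok et al. (2024) show that loss-minimizing networks are multicalibrated against smaller networks at all but a few sizes, and we borrow their idea of excluding sizes where the loss drops abruptly. Alvarez-Melis et al. (2022) convert distinguishers into likelihood improvements. Cao and Vempala (2025) show that next-token training of recurrent networks fools bounded distinguishers on $k$-token windows. There, size counts the nodes of a network that may run for many steps per token, and the distinguishers are smaller than the model. These arguments bound a gap by the square root of a loss improvement. Our bound is linear in the smoothed slope, charges for all computation, and covers entropy, which costs as much to evaluate as the model itself.

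Nakkiran et al. (2025) relate semantic calibration to local loss optimality, provided the model can cheaply predict properties of its own continuations. The calibration algorithm of Cao, Valiant, and Liang (2025) similarly assumes that future entropy can be learned. We use their future entropy viewpoint, but obtain the predictions from smaller models. Ahmed and Singh (2026) and Uffenheimer and Weinstein (2026) develop decoders for short-lookahead calibration, whereas we study the unmodified model.

Several of our tools are classical. Reweighting tokens by a predicted future value is standard in controlled generation (Yang and Klein, 2021). Telescoping across approximations of increasing cost is the idea behind multilevel Monte Carlo (Giles, 2008). In statistics, first-order optimality is known to make functionals of likelihood estimators converge faster than the estimators themselves (Shen, 1997; Nickl, 2007). The gap between checking and generating appears in Haitner et al. (2009) and Lin et al. (2021).

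## 8 Conclusion

For loss-optimal circuits at most budgets, the smoothed slope of the loss scaling law bounds the rate of error accumulation. Under power law approximation with $1<\alpha\le2$, the exponent suggested by singleton mass holds for penalized maximum likelihood, and it is the exact worst-case exponent if one-way functions exist. We have not shown that natural text attains the worst case, or that trained transformers are close enough to optimal for the upper bound to apply. Comparing miscalibration exponents with loss exponents within a model family would be a first test of both.

## A Proofs

### A.1 Scaling with model size

Fix $k$ and a statistic $f$. We suppress the context, and write $y$ for a block, $w$ for a prefix of a block, and $v$ for a token. The notation $w\preceq y$ means that $w$ is a prefix of $y$. The Hellinger distance $h$ is the metric given by

$$h^2(q,r)=\tfrac12\,\mathbb E\sum_y\big(\sqrt{q(y)}-\sqrt{r(y)}\big)^2\le1,$$

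where the expectation is over the context.

*Rounding.* Let $\eta=2V2^{-b}$. To round a next-token distribution $\pi$, give token $v$ a total of $\max\{1,\lceil(2^b-V)\pi(v)\rceil\}$ units of mass $2^{-b}$, and give any remaining units to the first token. No log probability decreases by more than $\eta$.

*Gate counts.* Each construction below makes polynomially many calls to given models and to $f$, and does exact arithmetic on rationals of polynomial length. These are polynomials in $T,V,b$ with absolute exponents. Sampling a continuation takes at most $k$ calls and $kb$ random bits. All random bits form a *seed* $\omega$, which is hard-wired, so each seed gives a deterministic circuit. Put $\Gamma=(TVb)^{c_0}$, so that $K=\Gamma^3$. We choose $c_0\ge10$ so that $\Gamma$ dominates these polynomial overheads and the absolute constants below, none of which depend on $c_0$.

*Edits.* Let $q$ be optimal at budget $N\ge K$, and let $q'$ be an autoregressive rule for generating a block. Suppose that using $q'$ in every block and rounding gives a model of size at most $M$. By the definition of $\ell$,

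$$\mathbb E_p\log\frac{q'(y)}{q(y)}\le k\big(\ell(N)-\ell(M)+\eta\big).\tag{1}$$

Write $\Delta=k(\ell(N)-\ell(KN)+\eta)$.

The proof uses four lemmas. The first controls likelihood ratios along a whole generation.

**Lemma A.1.** *For any models, $\mathbb E_qd_{q,r}^2\le144\,h^2(q,r)$.*

The second says that, to efficient tests, an optimal model looks as if it were within squared Hellinger distance $O(\Delta)$ of the source. A *test* is a function of the context and block with values in $[-1,1]$, computed by at most $\Gamma N$ gates as a rational of polynomial length.

**Lemma A.2.** *If $q$ is optimal at budget $N$, then every test $g$ satisfies*

$$\mathbb E_pg^2\le2\mathbb E_qg^2+32\Delta,\qquad|\mathbb E_pg-\mathbb E_qg|\le2\min\{\mathbb E_pg^2,\mathbb E_qg^2\}+34\Delta.$$

The third says that a smaller model with similar loss generates similar text.

**Lemma A.3.** *Let $q$ be optimal at budget $N$, let $|r|\le N$, and put $e=k(\mathcal L(r)/T-\ell(N))$. Then $h^2(q,r)\le C(e+\Delta)$.*

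The last lemma builds the telescoping sum. It does not assume optimality.

**Lemma A.4.** *Let $q,r_0,\dots,r_J$ be models with $|r_j|\le M_j$, where $M_0\ge\dots\ge M_J$. Suppose $h^2(q,r_j)+\eta\le\varepsilon_j$ for $j\le J$, where $\varepsilon_0\le\dots\le\varepsilon_{J+1}$ and $\varepsilon_{J+1}\ge1$. Let $\bar f$ be the mean of $f_{r_0}$ under $r_0$ given the context. There are a weight $c(y)\in[0,2]$ and seeded functions $B_0,\dots,B_J$ of prefixes, defined from the models and $f$ alone, with the following properties.*

*(a) Both $\mathbb E_q(1-c)^2$ and $\mathbb E_q(f_q-cf_{r_0})^2$ are at most $C\varepsilon_0$, and $\mathbb E_q[cf_{r_0}-\bar f]\ge-C\varepsilon_0$.*

*(b) For every context and block, $c(y)f_{r_0}(y)-\bar f\le\sum_{j=0}^J\mathbb E_\omega B_j(y)$.*

*(c) We have $|B_j|\le8k$ and $\mathbb E_\omega\mathbb E_qB_j(y)^2\le Ck\,\varepsilon_{j+1}$.*

*(d) For every seed and every power of two $\theta\in[2^{-2b},1/(16k)]$, the function $q\cdot(1+\theta B_j)$ is an autoregressive rule. Both $B_j$ and the rounded rule can be computed with $|q|+\Gamma M_j$ gates.*

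**Proof of Theorem 4.1.**

*Step 1: choosing the budgets.* For an integer $0\le G\le N_0$, monotonicity of $\ell$ gives

$$\sum_{N=N_0}^{2N_0-1}\big(\ell(N)-\ell(N+G)\big)\le G\big(\ell(N_0)-\ell(3N_0)\big).$$

Apply this with $G_j=\lfloor2^{1-j}\Gamma N_0/K\rfloor$ for $0\le j<b$. We have $K\ge200\,\Gamma T^3b$. Markov's inequality and a union bound then show that all but a $1/(100T)$ fraction of budgets satisfy

$$\ell(N)-\ell(N+G_j)\le2^{-j}T^{-2}\big(\ell(N_0)-\ell(3N_0)\big)\qquad\text{for all } 0\le j<b.\tag{2}$$

Fix such an $N$ and an optimal model $q$, and write $D_j=D_j(N)$. We may assume $k(D_0+\eta)<1$, since otherwise the claim is trivial. Then $\ell(N_0)-\ell(3N_0)\le D_0$.

*Step 2: choosing the smaller models.* Let $M_j=2^{-j}N/K$, and let $J<b$ be the last index with $\ell(M_J)<\infty$. For $j\le J$, let $r_j$ be optimal at budget $M_j$. Set $\varepsilon_j=\min\{1,k(D_j+\eta)\}$, so that

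$$\eta\le\Delta\le\varepsilon_0\le\dots\le\varepsilon_{J+1}=1.$$

Lemma A.3 gives $h^2(q,r_j)+\eta\le C\varepsilon_j$, so Lemma A.4 applies with $C\varepsilon_j$ in place of $\varepsilon_j$.

Apply Lemma A.2 to the test $(f_q-cf_{r_0})/2$. Using part (a), then part (b), and the fact that $\bar f$ has the same mean under $p$ and $q$, we get

$$\mathbb E_pf_q-\mathbb E_qf_q\le C\varepsilon_0+\mathbb E_p[cf_{r_0}-\bar f]\le C\varepsilon_0+\sum_{j=0}^J\mathbb E_\omega\mathbb E_pB_j.\tag{3}$$

*Step 3: bounding each term.* For each seed, $B_j/(8k)$ is a test. Lemma A.2 and part (c) give

$$\mathbb E_\omega\mathbb E_pB_j^2\le Ck^2\varepsilon_{j+1}.$$

Let $\delta_j=k(\ell(N)-\ell(N+\Gamma M_j)+\eta)$, and note that $\delta_j\le\Delta\le\varepsilon_{j+1}$. Apply (1) to the rule in part (d), use $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, and average over seeds. This yields

$$\mathbb E_\omega\mathbb E_pB_j\le\delta_j/\theta+C\theta k^2\varepsilon_{j+1}.\tag{4}$$

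Take $\theta=\frac1{16k}\sqrt{\delta_j/\varepsilon_{j+1}}$, rounded down to a power of two. The right side becomes at most $Ck\sqrt{\delta_j\varepsilon_{j+1}}$.

Since $\lfloor\Gamma M_j\rfloor\le G_j$, inequality (2) gives $\delta_j\le k(2^{-j}T^{-2}D_0+\eta)$. Therefore

$$\mathbb E_\omega\mathbb E_pB_j\le Ck\sqrt{2^{-j}D_0D_{j+1}}+CT^{3/2}\sqrt\eta.$$

Summing in (3) bounds the gap by $Ck\sigma(N)+CbT^{3/2}\sqrt\eta$. The last term is at most $CN^{-2}$ because $K\le N_0\le2^{b/8}$. The same argument applied to $1-f$ bounds the gap in the other direction. The entropy bounds follow from the two example statistics in Section 4.1. ∎

We now prove the lemmas.

**Proof of Lemma A.1.** Let $\bar q=(q+r)/2$ be the mixture over blocks. The process

$$\rho_t=\frac{q(y_{\le t})-r(y_{\le t})}{q(y_{\le t})+r(y_{\le t})}$$

is a martingale under $\bar q$, and

$$\mathbb E_{\bar q}\rho_k^2=\tfrac12\,\mathbb E\sum_y\frac{(q(y)-r(y))^2}{q(y)+r(y)}\in\big[h^2(q,r),\,2h^2(q,r)\big].\tag{5}$$

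Since $\min\{1,|z|\}\le3|\tanh(z/2)|$, we have $d_{q,r}\le3\max_t|\rho_t|$. Doob's inequality and $q\le2\bar q$ give $\mathbb E_qd_{q,r}^2\le2\cdot9\cdot4\cdot2h^2(q,r)$. ∎

**Proof of Lemma A.2.** Let $\mathbb E_s$ denote expectation when the first $s$ tokens of the block come from $p$ and the rest come from $q$. Thus $\mathbb E_0=\mathbb E_q$ and $\mathbb E_k=\mathbb E_p$.

Let $u$ be one of $\pm g/2$ and $\pm g^2/8$, and put $U(w)=\mathbb E_q[u\mid w]$. Let $\hat U(w)$ be the average of $u$ over $2k$ independent continuations of $w$ sampled from $q$. Fix $s$, and define an edit that follows $q$ for $s$ tokens and afterwards uses

$$q'(v\mid w)=\frac{q(v\mid w)\,(1+\hat U(wv))}{1+\sum_{v'}q(v'\mid w)\,\hat U(wv')}.$$

For every seed, the rounded edit has size at most $KN$.

On $[-\frac12,\frac12]$, the second derivative of $\log(1+x)$ is at least $-4$. Also, $\hat U(wv)$ is unbiased, with variance at most $\mathbb E_q[u^2\mid wv]/(2k)$. Using Taylor's theorem in the numerator and Jensen's inequality in the denominator,

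$$\mathbb E_\omega\log\frac{q'(v\mid w)}{q(v\mid w)}\ge\log(1+U(wv))-\log(1+U(w))-\tfrac1k\,\mathbb E_q[u^2\mid wv].$$

Sum this along a human block and apply (1). The logarithms telescope, leaving

$$\Delta\ge\mathbb E_p\log(1+u)-\mathbb E_p\log(1+U(y_{\le s}))-\max_t\mathbb E_tu^2.$$

Since $x-x^2\le\log(1+x)\le x$ on this range,

$$\mathbb E_pu-\mathbb E_su\le\Delta+2\max_t\mathbb E_tu^2.\tag{6}$$

Let $W=\max_t\mathbb E_tg^2$. Taking $u=\pm g^2/8$ in (6) gives $|\mathbb E_pg^2-\mathbb E_sg^2|\le8\Delta+W/4$ for every $s$. Any two of the numbers $\mathbb E_sg^2$ therefore differ by at most $16\Delta+W/2$, so

$$W\le2\min_s\mathbb E_sg^2+32\Delta.$$

This proves the first claim. Taking $u=\pm g/2$ and $s=0$ in (6) gives $|\mathbb E_pg-\mathbb E_qg|\le2\Delta+W$, which proves the second. ∎

**Proof of Lemma A.3.** Let $z=\log(r(y)/q(y))$, so that $\mathbb E_pz=-e$. The mixture $(q+r)/2$ is an autoregressive rule whose rounding has size at most $KN$. Its log ratio to $q$ is $z/2+\log\cosh(z/2)$, so (1) gives

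$$\mathbb E_p\log\cosh(z/2)\le\Delta+e/2.$$

Consider the test $g=(q-r)/(q+r)=-\tanh(z/2)$. For all real $z$,

$$|g+z/2|+g^2\le C\log\cosh(z/2),$$

because the right side is positive away from zero, quadratic near zero, and linear at infinity. Hence both $\mathbb E_pg$ and $\mathbb E_pg^2$ are at most $C(e+\Delta)$. Lemma A.2 then gives $\mathbb E_qg\le C(e+\Delta)$.

Finally, writing $q=\frac{q+r}2+\frac{q-r}2$ shows that $\mathbb E_qg$ equals the quantity in (5), which is at least $h^2(q,r)$. ∎

**Proof of Lemma A.4.** For a model $r$, define

$$a_r(w)=\min\Big\{1,\ \min_{w'\preceq w}\frac{2q(w')}{r(w')}\Big\},\qquad c_r(w)=a_r(w)\frac{r(w)}{q(w)},\qquad U_r(w)=c_r(w)\,\mathbb E_r[f_r\mid w].$$

Thus $c_r\in(0,2]$ is an importance weight that is damped once it becomes large. Set $c=c_{r_0}$.

*Part (a).* Write $r=r_0$ and $d=d_{q,r}(y)$. If $d<\log2$, then $a_r(y)=1$ and $|1-c|\le2d$. Otherwise $|1-c|\le1\le2d$. In both cases,

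$$|1-c|\le2d,\qquad1-a_r\le4d^2,\qquad|f_q-cf_r|\le4d+\eta.$$

Moreover, $\mathbb E_q[cf_r]=\mathbb E_r[a_rf_r]\ge\mathbb E_rf_r-4\mathbb E_rd^2$. Lemma A.1, applied under both $q$ and $r$, gives (a).

*Construction of $B_j$.* For a function $u$ of prefixes, define

$$\mathsf Mu(w)=\sum_{t=1}^{|w|}\Big(u(w_{\le t})-\sum_vq(v\mid w_{<t})\,u(w_{<t}v)\Big).$$

This is linear in $u$, and it is a martingale under $q$ that starts at zero.

For $j<J$, write $r=r_j$ and $r'=r_{j+1}$. For $y\succeq w$, define

$$\psi_w(y)=\frac{a_r(w)\,r(y)f_r(y)-a_{r'}(w)\,r'(y)f_{r'}(y)}{a_r(w)\,r(y)+a_{r'}(w)\,r'(y)}\in[-1,1].$$

Use the seed to sample completions $y\sim r(\cdot\mid w)$ and $y'\sim r'(\cdot\mid w)$, and put

$$\hat u_j(w)=c_r(w)\,\psi_w(y)+c_{r'}(w)\,\psi_w(y').$$

In $\mathbb E_\omega\hat u_j(w)$, each completion $y$ receives total weight $\big(a_r(w)r(y)+a_{r'}(w)r'(y)\big)/q(w)$. This cancels the denominator of $\psi_w$, so

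$$\mathbb E_\omega\hat u_j=U_{r_j}-U_{r_{j+1}}.$$

For the last level, sample $y\sim r_J(\cdot\mid w)$ and put $\hat u_J(w)=c_{r_J}(w)f_{r_J}(y)$, which has mean $U_{r_J}(w)$. Define $B_j=\mathsf M\hat u_j$ for all $j\le J$.

*Part (b).* By linearity, $\sum_j\mathbb E_\omega B_j=\mathsf MU_{r_0}$. For any $r$, the factor $a_r$ does not increase as a prefix grows, so

$$\sum_vq(v\mid w)\,U_r(wv)=\frac1{q(w)}\sum_va_r(wv)\sum_{y\succeq wv}r(y)f_r(y)\le U_r(w).$$

It follows that $\mathsf MU_{r_0}(y)\ge U_{r_0}(y)-U_{r_0}(\emptyset)=c(y)f_{r_0}(y)-\bar f$.

*Part (c).* Since $|\hat u_j|\le4$, we have $|B_j|\le8k$. Orthogonality of martingale increments gives

$$\mathbb E_qB_j^2\le\sum_{t=1}^k\mathbb E_q\hat u_j(y_{\le t})^2.$$

This settles $j=J$, since $\varepsilon_{J+1}\ge1$.

For $j<J$, we use two facts. First, $|x-x'|/(x+x')\le\min\{1,|\log(x/x')|\}$ for positive $x,x'$. Second, $\min\{1,|\log a_r(w)|\}\le d_{q,r}(y)$ whenever $y\succeq w$. Together with the smoothness of $f$, they give

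$$|\psi_w(y)|\le\Psi(y):=d_{q,r}(y)+d_{q,r'}(y)+3d_{r,r'}(y)+\eta.$$

Each of the three distances is at most the sum of the other two, and $h(r,r')\le h(q,r)+h(q,r')$. Lemma A.1 therefore gives $\mathbb E_r\Psi^2+\mathbb E_{r'}\Psi^2\le C\varepsilon_{j+1}$.

By Cauchy–Schwarz and $c_r+c_{r'}\le4$,

$$\mathbb E_\omega\hat u_j(w)^2\le4\big(c_r(w)\,\mathbb E_r[\Psi^2\mid w]+c_{r'}(w)\,\mathbb E_{r'}[\Psi^2\mid w]\big).$$

Average over prefixes of length $t$ drawn from $q$, using $qc_r\le r$ and $qc_{r'}\le r'$. The result is at most $C\varepsilon_{j+1}$, and summing over $t$ proves (c).

*Part (d).* Since $B_j$ is a martingale and $|\theta B_j|\le\frac12$, the numbers

$$q(v\mid w)\,\frac{1+\theta B_j(wv)}{1+\theta B_j(w)}$$

form a next-token distribution, and their product along a block is $q(y)(1+\theta B_j(y))$.

Computing them requires $\hat u_j$ only at one-token extensions of prefixes of the input. At these strings, the factors $a_r$ and $c_r$ involve only probabilities that one forward pass of $q$ already outputs. All sampled continuations, and all evaluations of $f$, use models of size at most $M_j$. So one copy of $q$ and $\Gamma M_j$ further gates suffice for all blocks together. ∎

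**Proof of Proposition 4.2.** Let $M_j=2^{-j}N/K$. The indices with $M_j<K$ contribute at most $CK\sqrt{D_0/N}\le C(D_0+K^2/N)$ to $\sigma(N)$. Since $D_0\le D_j$, for $N\ge K^2$ we obtain

$$\sigma(N)\le C\sum_{j:\,M_j\ge K}2^{-j/2}D_j+CK^2/N.\tag{7}$$

This also holds for $N<K^2$, because $\sigma\le C$. In case (a), $D_j\le s(j+2\log_2K+1)$ whenever $M_j\ge K$, and (7) gives the claim.

In case (b), $D_j\le A(K/M_j)^\beta$ for every $j$. This follows from the hypothesis when $M_j\ge K$, and from $D_j\le1$ otherwise. Hence $\sigma(N)\le A(K^2/N)^\beta\sum_j2^{-j(1-\beta)/2}$. ∎

### A.2 Scaling with dataset size

Here $k=T$, and $\hat{\mathbb E}$ denotes the average over the training documents. There are at most $e^{Cbs}$ models of size $s\le2^b$. Comparison with a constant model shows that $|\hat q|\le m+K\le2^b$, so it suffices to take union bounds over these models.

**Lemma A.5.** *Assign a function $g_q$ with values in $[-1,1]$ to each model, independently of the data. With probability at least $1-1/(1000b)$, all models with $|q|\le2^b$ satisfy*

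$$|\hat{\mathbb E}g_q-\mathbb E_pg_q|\le\mathbb E_pg_q^2+Cb|q|/m.$$

**Proof.** For $|x|\le1$ we have $e^x\le1+x+x^2$, so $\mathbb E_pe^{\pm g}\le\exp(\pm\mathbb E_pg+\mathbb E_pg^2)$. By Markov's inequality, the deviation exceeds $\mathbb E_pg^2+u/m$ with probability at most $2e^{-u}$. Take $u=Cb|q|$ and sum over models. ∎

**Proof of Theorem 5.1.** Let $M_j=2^{-j}Km^{1/\alpha}$, let $J<b$ be the last index with $M_J\ge K$, and let $r_j$ be the model supplied by the hypothesis at size $M_j$. These models do not depend on the data. Put

$$\varepsilon=AM_0^{1-\alpha}+KM_0/m\le2AK^2m^{1/\alpha-1}.$$

We may assume the claimed bound is below one. Then $\varepsilon\le1$ and $A\le m$. Also, $T\eta\le1/m$.

*Step 1: the model is close to the source.* This step is the argument of Barron and Cover (1991). Let $S(q)=\sum_i\log(p/q)(Y^{(i)}\mid X^{(i)})$. Then

$$\mathbb E\,e^{-S(q)/2}=(1-h^2(p,q))^m\le e^{-mh^2(p,q)}.$$

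By Markov's inequality and a union bound, with probability $0.99$ all models with $|q|\le2^b$ satisfy

$$mh^2(p,q)\le S(q)/2+K|q|/4.$$

Since $\Pr(S(r_0)<-u)\le e^{-u}$, the positive part of $S(r_0)$ has mean at most $m\,\mathrm{KL}(p\|r_0)+1$. Hence $S(r_0)\le Cm\varepsilon$ with probability $0.99$.

From now on let $q=\hat q$. Its definition gives $S(q)+K|q|\le S(r_0)+KM_0$, and therefore

$$h^2(p,q)+K|q|/m\le C\varepsilon.\tag{8}$$

For any $g$ with values in $[-1,1]$, the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz give

$$\mathbb E_pg^2\le2\mathbb E_qg^2+4h^2(p,q),\qquad|\mathbb E_pg-\mathbb E_qg|\le3\mathbb E_qg^2+5h^2(p,q).\tag{9}$$

These bounds take the place of Lemma A.2.

*Step 2: passing to the training set.* Set $\varepsilon_j=\varepsilon+AM_j^{1-\alpha}$ for $j\le J$, and $\varepsilon_{J+1}=2A$. By (8), the triangle inequality, and $h^2\le\mathrm{KL}$, Lemma A.4 applies with $C\varepsilon_j$. As in (3), part (a) and (9) give

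$$\mathbb E_pf_q-\mathbb E_qf_q\le C\varepsilon+\mathbb E_p[(c-1)f_{r_0}]+\mathbb E_p[f_{r_0}-\bar f].$$

The function $(c-1)f_{r_0}$ is determined by $q$, and its second moment under $p$ is at most $C\varepsilon$. Lemma A.5 and (8) let us replace its mean by its empirical mean at cost $C\varepsilon$.

The function $f_{r_0}-\bar f$ is fixed. By Chebyshev's inequality, the same replacement costs at most $10/\sqrt m$ with probability $0.99$. Part (b) now gives

$$\mathbb E_pf_q-\mathbb E_qf_q\le C\varepsilon+10m^{-1/2}+\sum_{j=0}^J\mathbb E_\omega\hat{\mathbb E}B_j.\tag{10}$$

*Step 3: bounding each term.* Apply Lemma A.5 to $\mathbb E_\omega(B_j/8T)^2\in[0,1]$. Together with (8), (9), and part (c), this gives $\mathbb E_\omega\hat{\mathbb E}B_j^2\le CT^2\varepsilon_{j+1}$.

The edit in part (d) cannot improve the penalized objective. So for every seed,

$$\hat{\mathbb E}\log(1+\theta B_j)\le K\Gamma M_j/m+T\eta\le\delta_j:=2K\Gamma M_j/m.$$

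Thus (4) holds for empirical means. Take $\theta=\frac1{16T}\min\{1,\sqrt{\delta_j/\varepsilon_{j+1}}\}$, rounded down to a power of two. This gives

$$\mathbb E_\omega\hat{\mathbb E}B_j\le CT\big(\sqrt{\delta_j\varepsilon_{j+1}}+\delta_j\big).$$

We have $\delta_j\le2\Gamma\varepsilon$. For $j<J$, use $M_j=2M_{j+1}$, the bound $M_{j+1}^{2-\alpha}\le M_0^{2-\alpha}+1$, and $KAM_0^{2-\alpha}/m\le\varepsilon^2$. For $j=J$, use $M_J<2K$. In both cases,

$$\delta_j\varepsilon_{j+1}\le C\Gamma\big(\varepsilon^2+AK^2/m\big).$$

The right side of (10) is therefore at most

$$CbT\Gamma\big(\varepsilon+K\sqrt{A/m}\big)\le AK^3\big(m^{1/\alpha-1}+m^{-1/2}\big).$$

Repeat the argument for $1-f$. In total we used Lemma A.5 at most $2(b+1)$ times, along with three events of probability $0.99$, so the failure probability is below $0.1$. The entropy bound follows from the statistic $-\frac1{bT}\log q(y)$. ∎

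### A.3 Lower bounds

Take $\kappa\ge2$ large enough that $F$ has circuits of size at most $T$ on $n$-bit inputs. Asymptotic notation refers to $n\to\infty$. Note that $T\eta=o(\mu)$.

For parts (a) and (b), we build a source from a model $\nu$, to be chosen later.

- With probability $1-\mu$, the document is *easy*: the prompt and response are all zeros.
- Otherwise it is *hard*. Draw $\xi\in\{0,1\}^n$ uniformly, and let the prompt be $(1,F(\xi))$, padded with zeros. The first $n$ response tokens form an answer $z$. With probability $\frac12$ we set $z=\xi$, and otherwise we sample $z$ from $\nu$. The remaining tokens are zeros if $F(z)=F(\xi)$, and uniform bits if not.

Let $\bar\nu$ be the rule that is exact on the easy prompt, samples answers from $\nu$ on hard prompts, and then continues as the source does. Its rounding $\nu^\circ$ has size at most $|\nu|+\Gamma$.

The same rule with uniform answers rounds to a model of size at most $K$, with KL divergence at most $\mu n\log2+T\eta\le\mu n$. This proves the KL guarantee in (a) and (b). With (7), it also gives the bound $\sigma(N)\le C(\mu n/T+K^2/N)$ used in Section 6.

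For a model $q$, let $\Phi(q)\ge0$ be its expected log loss on the answer $\xi$, given a hard prompt. This quantity does not depend on $\nu$. Let $e(q)\ge0$ be the loss on the easy document, and let $\mathrm{KL}_{\rm h}$ denote KL divergence averaged over hard prompts. Then

$$\mathcal L(q)-\mathcal L(\bar\nu)=(1-\mu)e(q)+R(q),\qquad R(q):=\mathbb E_p\big[\mathbf 1_{\rm hard}\log(\bar\nu/q)\big].$$

Half of the hard documents are distributed as $\bar\nu$. On the other half, $\bar\nu$ incurs no loss after the answer. Hence

$$R(q)\ge\frac\mu2\big(\Phi(q)-\Phi(\nu)+\mathrm{KL}_{\rm h}(\bar\nu\,\|\,q)\big).\tag{11}$$

**Lemma A.6.** *Suppose $\nu$ has polynomial size and $\Phi(\nu)\le n$. If $\mathrm{KL}_{\rm h}(\bar\nu\|q)\le0.02$ and $\mathcal L(q)\le\mathcal L(\bar\nu)+O(\mu n)$, then $\mathrm{EntCE}(q)\ge\mu T/4$ for large $n$.*

**Proof.** Since $F$ is one-way, $\nu$ answers correctly with probability $o(1)$. The entropy of $\bar\nu$ on hard prompts is therefore $(1-o(1))T\log2$.

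By Pinsker's inequality, the average total variation distance between $q$ and $\bar\nu$ on hard prompts is at most $0.1$. By coupling and Fano's inequality, distributions on $\{0,1\}^T$ at distance $\tau$ have entropies within $(\tau T+1)\log2$. Thus $H(q)\ge(0.9-o(1))\mu T\log2$.

On the other hand, $\mathcal L(\bar\nu)\le\frac\mu2(\Phi(\nu)+T\log2)$, so $\mathcal L(q)\le(0.5+o(1))\mu T\log2$. The claim follows because $0.4\log2>\frac14$. ∎

**Proof of Theorem 6.1(a).** The function $\varphi(M)=\min_{|r|\le M}\Phi(r)$ is nonincreasing, and lies in $[0,n\log2]$ for $M\ge K$. Divide $[N_0,2N_0]$ into $100n$ equal intervals. On one of them, say $[N_1,N_2]$, it drops by less than $0.01$. Choose $\nu$ to attain $\varphi(N_1)$.

Let $N\in[N_1+\Gamma,N_2)$, and let $q$ be optimal at budget $N$. The model $\nu^\circ$ fits within this budget, so $\mathcal L(q)\le\mathcal L(\bar\nu)+T\eta$. Also, $\Phi(q)\ge\Phi(\nu)-0.01$. By (11),

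$$\mathrm{KL}_{\rm h}(\bar\nu\|q)\le0.01+2T\eta/\mu\le0.02.$$

Lemma A.6 applies. The number of such budgets is at least $N_0/(100n)-\Gamma-1\ge N_0/(200n)$. ∎

**Proof of Theorem 6.1(b).** Let $\lambda=K/m$. Since $\mu m\ge K^2$, we have $\lambda\Gamma=o(\mu)$. Choose $\nu$ to minimize

$$\Lambda(\nu)=\tfrac\mu2\Phi(\nu)+\lambda|\nu|.$$

Comparison with the uniform model gives $\Lambda(\nu)\le\mu n/2$. Hence $\Phi(\nu)\le n$, and $\nu$ has polynomial size.

Let $\hat R$ be the empirical version of $R$. On the support of the source, $|\log(\bar\nu/q)|\le Tb$. Apply Lemma A.5 to $\mathbf 1_{\rm hard}\log(\bar\nu/q)/(nT^2b^2)$. Since $K\ge Cn^3T^2b^3$, all models with $|q|\le2^b$ then satisfy

$$\hat R(q)\ge R(q)-\mu/n-\lambda|q|/n^2.$$

With probability at least $0.9$, this holds and at least a quarter of the documents are easy. Comparing the penalized objectives of $\hat q$ and $\nu^\circ$ gives

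$$\tfrac14e(\hat q)+R(\hat q)+(1-n^{-2})\lambda|\hat q|\le\lambda|\nu|+o(\mu).\tag{12}$$

By (11), $R(\hat q)\ge-\mu n/2$. So (12) bounds each of $e(\hat q)$, $R(\hat q)$, and $\lambda|\hat q|$ by $O(\mu n)$. In particular, $\mathcal L(\hat q)\le\mathcal L(\bar\nu)+O(\mu n)$ and $n^{-2}\lambda|\hat q|=o(\mu)$.

Substituting (11) into (12) now yields

$$\tfrac\mu2\,\mathrm{KL}_{\rm h}(\bar\nu\|\hat q)+\Lambda(\hat q)-\Lambda(\nu)\le o(\mu).$$

Since $\nu$ minimizes $\Lambda$, the divergence is $o(1)$, and Lemma A.6 applies. ∎

**Proof of Theorem 6.1(c).** Draw $S=KN_0$ independent uniform strings $\xi_i\in\{0,1\}^n$. Give the prompt $F(\xi_i)$ probability proportional to $i^{-\alpha}$ and the response $\xi_i$, padding both with zeros. Let $f$ indicate that the first $n$ response tokens are a preimage of the prompt, so that $\mathbb E_pf=1$.

Fix a model of size at most $N_0$, and let $s_i\in[0,1]$ be its probability of success on prompt $i$. The $s_i$ are independent, and one-wayness gives $\mathbb Es_i\le1/S$, uniformly over such models. Since $e^s\le1+2s$ on $[0,1]$, we have $\Pr(\sum_is_i\ge t)\le e^{2-t}$.

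The collision probability of $F$ is the success probability of a random guess, so it is negligible. A union bound therefore gives a choice of the $\xi_i$ with distinct prompts such that every model with $|q|\le N_0$ satisfies $\sum_is_i\le t$, where $t=\lceil Cb|q|\rceil\le S/2$.

The prompt probabilities decrease with $i$, so the failure probability is smallest when the successes fall on the first $t$ prompts. Hence

$$\mathbb E_pf-\mathbb E_qf\ge\frac{\sum_{t<i\le2t}i^{-\alpha}}{\sum_{i\ge1}i^{-\alpha}}\ge c_\alpha\,(b|q|)^{1-\alpha}.\qquad∎$$
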